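# Sparsification with Error Accumulation Can Accelerate Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparsified SGD, each node transmits a few components of its update and saves the others for later. Existing theory treats this as a delay and charges for it: sending $K$ of $n$ components slows optimization by a factor of up to $n/K$.

We prove that the same mechanism can make gradient descent *faster*, and we determine by how much. Consider $P$ nodes, exact gradients, a constant learning rate, no momentum, and a smooth, strongly convex objective with condition number $\kappa$. Sending everything takes order $\kappa$ steps. The best rule for choosing what to send takes order $\kappa/P+\sqrt\kappa$ steps, up to a logarithm. It selects by magnitude, and each node sends $O(n/P)$ components per step on average. The lower bound holds for all selection rules.

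For stochastic gradients and arbitrary data partitions, we give a simple random rule that is up to $n/K$ times faster than the dense method when curvature is spread over many coordinates. Finally, we derive the stability threshold of plain random sparsification on quadratics, and exhibit problems on which our random rule gains a factor $n/K$ while TopK loses one.

## 1 Introduction

Large models are usually trained by stochastic gradient descent (SGD). To minimize $f:\mathbb R^n\to\mathbb R$ from stochastic gradients $\tilde G$, one repeats
$$x_{t+1}=x_t-\alpha\tilde G(x_t).$$
In the data-parallel version, $P$ nodes compute gradients and average them in every step. Exchanging these vectors can cost more than computing them. A successful remedy is *sparsification with error accumulation* [17, 18]. Each node adds its new update to a local buffer, transmits some entries of the buffer, and keeps the rest.

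Alistarh et al. [1] gave a convergence analysis of this scheme for the TopK rule, which transmits the $K$ largest entries. They compared it to asynchronous SGD and obtained a slowdown linear in $n/K$. They also suggested that tuning the learning rate may be necessary, and that prioritizing by magnitude could help other delayed methods.

Later work sharpened the bounds but kept this picture. For $L$-smooth objectives, the standard analysis lowers the learning rate from order $1/L$ to order $K/(nL)$, and the goal is to recover the speed of the dense method. This leaves a basic question open. If all we may choose is *when* each component is sent, how fast can the method be?

**Contribution.** We show that it can be much faster than sending everything. The unsent updates act as a velocity, and a suitable selection rule turns them into Nesterov momentum.

1. *The best selection rule.* With exact gradients, the optimal number of steps over all learning rates and selection rules is $\Theta(\kappa/P+\sqrt\kappa)$, up to a logarithmic factor (Theorems 1 and 2). The upper bound holds for every smooth, strongly convex function. Up to $P=\sqrt\kappa$ nodes, the method is both order $P$ times faster and order $P$ times sparser than dense gradient descent.

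2. *A rule for SGD.* Choose $K$ random coordinates, and send each of them in two consecutive steps. This "echo" rule tolerates learning rates up to order $n/(KL)$, needs no similarity between the nodes' data, and has the noise term of dense SGD (Theorem 3). Combined with a moving average of the model, it improves the best step complexity we know for sparsified SGD by a factor of up to $n/K$ (Corollary 2).

3. *The standard rules.* We give closed-form necessary and sufficient stability conditions for plain random sparsification on quadratics. They coincide for circulant Hessians (Theorem 4). TopK needs a learning rate of order $K/(nL)$ to be globally stable, even on problems where the echo rule allows $n/(KL)$ (Theorem 5).

**Related Work.** We discuss the lines of work closest to ours.

**Error Accumulation.** Stich et al. [19] analyzed the scheme at the same time as [1]. Stich and Karimireddy [20] treated compression and delay together, obtaining an optimization term of $\tilde O(\kappa n/K)$. Berg Thomsen et al. [4] give tight rates over the class of all contractive compressors. For the variant EF21 [15], Richtárik et al. [14] prove a saving in total communication when features are rare. None of these guarantees takes fewer steps than dense gradient descent.

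**Accelerated Compression.** Explicit momentum has been combined with unbiased compression [8] and with error feedback [13]. He et al. [7] obtain the optimization term $\tilde O(\sqrt\kappa\,n/K)$ together with the optimal noise term, and show that this is nearly optimal for worst-case compressors and objectives. Accelerated coordinate descent [5] and random sketching [21] exploit finer curvature information. They discard what they do not send, which inflates gradient noise.

**Delay and Momentum.** Mitliagkas et al. [10] observed that geometrically distributed delays make the *expected* iterate follow a momentum recursion. This is the closest predecessor of our viewpoint. Recent work on language model training also treats the error buffer as momentum [11, 16].

That observation does not give accelerated convergence. The fluctuations can diverge while the mean converges, and heavy-ball momentum does not accelerate on general strongly convex functions [6]. A different route to acceleration without momentum is to vary the step size [2].

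**Analytic Techniques.** Our potentials combine Nesterov's [12] with a kinetic energy, in the spirit of Hamiltonian descent [9]. The sampling inequality in Appendix B is of the kind used in parallel coordinate descent [5]. Theorem 4 uses the standard loop-gain argument for multiplicative noise [3]. The cycle in Theorem 5 resembles the heavy-ball cycles of [6].

## 2 Preliminaries

**Background and Assumptions.** Throughout, $f$ is convex and differentiable, with a minimizer $x^*$ and minimum $f^*$. Norms are Euclidean, and $R\ge\|v_0-x^*\|$ bounds the initial distance. We write $r_+=\max\{r,0\}$.

**Definition 1.** Let $L_k$ be a constant such that
$$f(x+z)\le f(x)+\langle\nabla f(x),z\rangle+\tfrac{L_k}{2}\|z\|^2$$
for all $x$ and all $z$ with at most $k$ non-zero entries. Put $L=L_n$. If $f$ is $\mu$-strongly convex, put $\kappa=L/\mu$.

We can always take $L_1\le L_K\le L$. If the directions of high curvature are spread over all coordinates, then $L_1$ can be as small as $L/n$ and $L_K$ as small as $LK/n$.

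Let $g_t=\frac1P\sum_p\tilde G^p_t(v_t)$ be the average of the nodes' gradients at the model $v_t$. Conditionally on everything that precedes it, we assume
$$\mathbf E[g_t]=\nabla f(v_t),\qquad \mathbf E\big[(g_t-\nabla f(v_t))_i^2\big]\le\sigma_i^2,\qquad \sigma^2:=\sum_i\sigma_i^2. \tag{1}$$
This concerns only the average, so $\sigma^2$ decreases like $1/P$ for independent nodes. We say that gradients are *exact* if every node obtains $\nabla f(v_t)$.

## 3 The Sparsified SGD Algorithm

**Algorithm Description.** A *mask* is a diagonal $0/1$ matrix. Node $p$ keeps a vector $e^p_t$ of pending updates, initially zero. It is the negative of the error vector of [1].

> **Algorithm 1** (step $t$ at node $p$).
> 1. $a^p_t\gets e^p_t-\alpha\tilde G^p_t(v_t)$.
> 2. Select a mask $M^p_t$ and broadcast $M^p_ta^p_t$.
> 3. $e^p_{t+1}\gets a^p_t-M^p_ta^p_t$.
> 4. $v_{t+1}\gets v_t+\frac1P\sum_qM^q_ta^q_t$.

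A *selection rule* is any way of choosing the masks. Identity masks give dense SGD, and keeping the $K$ largest entries gives the algorithm of [1]. A rule cannot rescale an update. It only decides when the update is applied.

**Analysis Preliminaries.** As in [1], we track the iterate that includes all pending updates:
$$\bar e_t=\frac1P\sum_pe^p_t,\qquad x_t=v_t+\bar e_t,\qquad x_{t+1}=x_t-\alpha g_t.$$
In directions of curvature $\mu$, this iterate progresses at rate $\alpha\mu$. To accelerate, we must therefore keep the algorithm stable when $\alpha$ is far above the dense limit $2/L$.

## 4 Analysis for Selection by Magnitude

In this section gradients are exact and $f$ is $\mu$-strongly convex.

**The Extremes Rule.** The rule treats each coordinate separately and compares magnitudes across nodes. Every node can evaluate it locally, since all nodes see the same gradients.

Let $P>F:=131$ and fix a coordinate. A set of $F$ nodes always sends this coordinate; the set may differ between coordinates. The entries of the other nodes form a vector $a\in\mathbb R^{P-F}$. Define
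$$M_+(a)=(\max_pa^p)_+,\qquad M_-(a)=(-\min_pa^p)_+,\qquad\theta(a)=\max\{M_+(a),M_-(a)\}.$$
Call $a$ *two-sided* if $\min\{M_+(a),M_-(a)\}>\theta(a)/4$. The rule keeps one number $z$ per coordinate, initially $P^2R^2/n$.

- **Cancellation.** Suppose that $a$ is two-sided and $\theta(a)^2\ge2z$. Send all entries of the sign with the smaller total magnitude. Send entries of the other sign, largest first, until their total magnitude is at least as large. Set $z'=\theta(a)^2$.
- **Regular step.** Otherwise send the largest positive entry and the most negative entry, if they exist. Set $z'=(1-1/P)z$.

**Technical Preliminaries.** Define a kinetic energy and a velocity by
$$\mathcal K(a)=\tfrac12\big(M_+(a)^2+M_-(a)^2\big),\qquad u(a)=M_+(a)-M_-(a).$$
A regular step sends exactly $u(a)$, which is the derivative of $\mathcal K$ under a common shift of all entries. This is why selection by magnitude behaves like momentum.

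Ties between entries can leave this motion with almost no friction, and cancellations are there to restore it. To measure friction, let $s(e)=1$ if $M_+(e)\ge M_-(e)$ and $s(e)=-1$ otherwise, and put
$$Q(e,z)=\sum_p\Big(\big(\theta(e)-s(e)e^p\big)^2-8z\Big)_+-9Pz .$$

**Lemma 1.** *Let $a=e+d\mathbf 1$ for a real number $d$. Suppose that the rule sends entries of $a$ with sum $y$ and leaves the vector $e'$. Put $D=\mathcal K(a)-\mathcal K(e')\ge0$. Then:*

1. $\mathcal K(a)\le\mathcal K(e)+u(e)d+d^2$;
2. $|y|\le\theta(a)$ *and* $(y-u(e'))^2\le128D$;
3. $Q(e',z')-Q(e,z)\ge\theta(a)^2/4+z-448P(D+d^2)$.

**The Convergence Bound.** Our main result is the following.

**Theorem 1.** *Run Algorithm 1 with the extremes rule and $\alpha=P/(131L)$. For absolute constants $C,c>0$ and all $T$,*
$$\|v_T-x^*\|^2\le CP^2R^2\exp\Big(-\frac{cT}{\kappa/P+P}\Big).$$
*During these $T$ steps, all nodes together send at most $135nT+nP$ entries.*

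**Corollary 1.** *For every $P$ and $\epsilon\in(0,1)$, some constant learning rate and selection rule reach $\|v_T-x^*\|^2\le\epsilon R^2$ in*
$$T=O\big((\kappa/P+\sqrt\kappa)\log(2P/\epsilon)\big)$$
*steps. On average, all nodes together send $O(n)$ entries per step.*

No rule does better, even one that knows $f$ and has unlimited communication.

**Theorem 2.** *Let $L\ge2\mu$. For every $P$ and every $\alpha>0$ there is a quadratic with spectrum in $[\mu,L]$ on which every sequence of masks needs $\Omega(\kappa/P+\sqrt\kappa)$ steps to halve $\|v_t-x^*\|$.*

## 5 Analysis for Random Selection

We now assume only (1). In particular, the nodes may hold unrelated data, and $P=1$ is allowed.

**The Echo Rule.** Let $n=Km$ with $m\ge2$, and put $\delta=K/n$. Split the coordinates into $K$ groups of size $m$. Let $S_t$ be a mask that keeps one uniformly random coordinate of each group, independently across groups and steps. All nodes draw $S_t$ from a shared seed.

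The echo rule uses the union of $S_t$ and $S_{t+1}$ as the mask of step $t$. Each chosen coordinate is thus sent twice in a row, and messages have at most $2K$ entries. The first transmission releases stored momentum. The second is a gradient step taken after that move, which is Nesterov's correction.

We analyze a slightly more general iteration with a parameter $\gamma\in(0,1]$. Put $\beta=\gamma\delta/2$, start from $h_0=w_0$ and $b_0=0$, and let
$$\begin{aligned}v_t&=w_t+\beta(h_t-w_t)+\gamma S_tb_t,&\qquad w_{t+1}&=v_t-\gamma\alpha S_tg_t,\\ h_{t+1}&=h_t+S_t(b_t-\alpha g_t),&\qquad b_{t+1}&=(I-S_t)(b_t-\alpha g_t).\end{aligned}\tag{2}$$
Here $b_t$ is the average of local buffers $b^p_t$. Only $S_tb_t^p$ and $S_t\tilde G^p_t(v_t)$ are transmitted, and the second message of one step travels with the first message of the next.

For $\gamma=1$ we have $w_t=h_t$. With $x_t=h_t+b_t$, the model $v_{t+1}$ then agrees with $x_{t+1}$ on the coordinates of $S_t$ and $S_{t+1}$, and with $v_t$ elsewhere. So (2) is exactly Algorithm 1 with the echo rule. For $\gamma<1$, the iterate $w_t$ mixes $h_t$ with its moving average.

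**Technical Preliminaries.** Set
$$\eta^*=\min\Big\{\frac1{6L_K},\frac{\delta}{192L_1}\Big\},\qquad\Phi_t=f(w_t)-f^*+\frac{\beta}{2\alpha}\big(\|x_t-x^*\|^2+\|b_t\|^2\big).$$

**Lemma 2.** *If $\gamma\alpha\le\eta^*$, then from any state $(w_t,h_t,b_t)$,*
$$\mathbf E[\Phi_{t+1}]\le\Phi_t-\beta\big(f(w_t)-f^*\big)-\frac{\beta\delta}{8\alpha}\|b_t\|^2+2\beta\alpha\sigma^2 .$$

**The Convergence Bound.**

**Theorem 3.** *If $\gamma\alpha\le\eta^*$, then*
$$\frac1T\sum_{t<T}\mathbf E[f(w_t)]-f^*\le\frac{f(w_0)-f^*}{\beta T}+\frac{R^2}{2\alpha T}+2\alpha\sigma^2. \tag{3}$$
*If moreover $\gamma=1$, $\sigma=0$ and $f$ is $\mu$-strongly convex, then for any initial buffer $b_0$,*
$$\mathbf E\|v_T-x^*\|^2\le\frac{8\alpha}{\delta}\Big(1-\frac{\alpha\mu}{12}\Big)^T\Phi_0. \tag{4}$$

With $\alpha=\eta^*$, Algorithm 1 therefore needs $\tilde O\big((L_K+L_1n/K)/\mu\big)$ steps. The dense method needs order $L/\mu$.

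For example, take least squares with equally correlated features, so that the Hessian is $\frac12(I+\mathbf 1\mathbf 1^\top)$. Dense gradient descent needs order $n$ steps. The echo rule with $K=\sqrt n$ needs $\tilde O(\sqrt n)$.

**Corollary 2.** *Let $f$ be $\mu$-strongly convex and $f(w_0)-f^*\le\Delta_0$. With restarts, iteration (2) reaches expected error $\epsilon\le\Delta_0/2$ in*
$$O\left(\Big(\sqrt{\frac{n}{K}\frac{L_K}{\mu}}+\frac nK\sqrt{\frac{L_1}{\mu}}\Big)\log\frac{\Delta_0}{\epsilon}+\frac{\sigma^2}{\mu\epsilon}\right)$$
*steps, with at most $2K$ entries per node and step.*

The noise term is that of dense SGD. The factor in front of the logarithm is never larger than the $\sqrt\kappa\,n/K$ of [7], up to a constant. It is $O(\sqrt\kappa)$ when $L_K=O(\delta L)$ and $L_1=O(\delta^2L)$.

## 6 Analysis for the Quadratic Case

We turn to the two standard rules. Let $P=1$, let gradients be exact, and let $f(v)=\frac12v^\top Hv$ with $H\succ0$.

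**Plain Random Selection.** Suppose that each coordinate is sent independently with probability $\delta\in(0,1)$ in each step. Call the algorithm *stable* if $\sum_t\mathbf E(\|v_t\|^2+\|e_t\|^2)<\infty$ from every initial state. Define
$$\psi(h)=\frac{(2-\delta)h-2\delta}{4-2\delta-\delta h}.$$

**Theorem 4.** *Stability requires $\alpha\delta\|H\|<4-2\delta$. Under this condition, the algorithm is stable if all diagonal entries of $\psi(\alpha H)$ are negative, and only if $\operatorname{tr}\psi(\alpha H)<0$.*

The criterion is exact when $\psi(\alpha H)$ has constant diagonal, as it does for circulant $H$. For every $H$, it implies that the algorithm is
$$\text{stable if }\ \alpha<\min\Big\{\frac1{\delta\|H\|},\frac{\delta}{2\max_iH_{ii}}\Big\},\qquad\text{unstable if }\ \alpha\ge\min\Big\{\frac4{\delta\|H\|},\frac{2\delta n}{\operatorname{tr}H}\Big\}. \tag{5}$$
Sending less *relaxes* the constraint from the top eigenvalue. The constraint that tightens comes from the diagonal.

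**TopK.** Let $n=Km$ with $m\ge2$. Split the coordinates into blocks $j=0,\dots,m-1$ of size $K$. Let $\Pi$ be the matrix with entry $\frac2n\cos(\pi(j-j')/m)$ between any coordinate of block $j$ and any coordinate of block $j'$. It is an orthogonal projection of rank two. Consider the family
$$H_c=\mu I+c\,\Pi,\qquad 0\le c\le L-\mu .$$

**Theorem 5.** *If $\alpha\ge2.5/(mL)$, there are $c$ and an initial state $(v_0,e_0)$ from which TopK does not converge on $H_c$. If $\alpha<2.5/(mL)$, then TopK on $H_0$, started with $e_0=0$, needs at least $m\kappa/7$ steps to halve $\|v_t\|$.*

Suppose that $m^2\le\min\{\kappa,n\}$. Then the whole family has $L_1\le3L/m^2$ and $L_K\le3L/m$, and Theorem 3 applies with $\alpha=m/(576L)$. Among learning rates that converge from every state on the whole family, the step counts are as follows.

| Selection rule | Steps |
|---|---|
| TopK | $\Omega(\kappa\,n/K)$ |
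| Send everything | $\tilde\Theta(\kappa)$ |
| Echo | $\tilde O(\kappa\,K/n)$ |

## 7 Discussion

**Learning Rate and Staleness.** Theorem 5 supports the suggestion in [1] that TopK needs its learning rate tuned. But the amount of staleness does not explain why. On the cycle constructed in its proof, TopK sends every coordinate once in $n/K$ steps. The echo rule has delays of the same average order, and tolerates a learning rate of order $(n/K)^2$ times larger.

**The Impact of the Number of Nodes.** Theorem 1 scales the learning rate linearly with $P$, and gains a linear speedup until $P$ reaches $\sqrt\kappa$. Dense gradient descent cannot go past $\alpha=2/L$, however many nodes it has.

**Limitations.** Theorem 1 uses identical gradients at all nodes. In that setting, one machine with explicit momentum already achieves $\tilde O(\sqrt\kappa)$ steps. The theorem determines what error accumulation alone can do, while Section 5 covers noisy and partitioned data.

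The orbits in Theorem 5 start from a non-zero buffer, and we do not claim that they are typical. Constants are not optimized, and we make no claim for non-convex objectives.

## 8 Conclusions

Choosing when to send each component is enough to move gradient descent from order $\kappa$ steps to order $\kappa/P+\sqrt\kappa$, and no choice does better. With noisy gradients, sending random coordinates twice in a row gives a similar gain when curvature is spread out. It remains open whether a rule that ignores the gradient values can match Theorem 1 on all smooth, strongly convex functions.

## A Analysis for Selection by Magnitude

**Proof of Lemma 1.** Write $\theta=\theta(a)$. Sending replaces entries by zero, so it increases neither $M_+$ nor $M_-$. Hence $D\ge0$. A cancellation reduces one of these quantities from more than $\theta/4$ to zero, so
$$\theta^2\le32D\quad\text{at every cancellation}. \tag{6}$$

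*Part 1.* The function $r\mapsto\frac12r_+^2$ is $1$-smooth with derivative $r_+$. Apply this at $\max_pe^p$ with increment $d$, and at $-\min_pe^p$ with increment $-d$.

*Part 2.* In a regular step, $y=u(a)$, so $|y|\le\theta$. Put $\ell_\pm=M_\pm(a)-M_\pm(e')\ge0$. Then
$$(y-u(e'))^2=(\ell_+-\ell_-)^2\le\ell_+^2+\ell_-^2\le2D.$$
In a cancellation, the two sides differ by at most one entry, so again $|y|\le\theta$. As $|u(e')|\le\theta$, inequality (6) gives $(y-u(e'))^2\le4\theta^2\le128D$.

*Part 3.* Let $\Sigma(e,z)\ge0$ denote the sum in the definition of $Q$. Since $\theta(e)=\max_ps(e)e^p$, each number $\theta(e)-s(e)e^p$ is a difference of two entries of $e$. These differences are the same as those of $a$, so each lies in $[0,2\theta]$. We distinguish three cases.

*Case 1: $\theta^2\le32(D+d^2)$.* By (6), this includes all cancellations. We have $\Sigma(e,z)\le4P\theta^2$. The term $-9Pz$ increases by $9z$ in a regular step. In a cancellation it decreases by at most $9P\theta^2$, and $z\le\theta^2/2$. Either way,
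$$Q(e',z')-Q(e,z)\ge\theta^2/4+z-14P\theta^2,$$
which gives the claim.

*Case 2: Case 1 fails and $\theta^2<2z$.* The step is regular and $\Sigma(e,z)=0$. Thus $Q$ increases by at least $9z\ge\theta^2/4+z$.

*Case 3: Case 1 fails and $\theta^2\ge2z$.* The step is regular, so $a$ is not two-sided. By symmetry, assume that $M_+(a)=\theta$ and $M_-(a)\le\theta/4$. Since $|d|<\theta/5$, we have $M_+(e)>M_-(e)$. Since $D<\theta^2/32$, we have $M_+(e')>M_-(e')$. Therefore $s(e)=s(e')=1$.

Let $\varphi(r)=(r^2-8z)_+$, which is $4\theta$-Lipschitz on $[0,2\theta]$. Then $\Sigma(e,z)=\sum_p\varphi(\theta-a^p)$. Using $z'\le z$, $\theta(e')=\theta-\ell_+$ and $\theta\ell_+\le2D$, we get
$$\Sigma(e',z')\ge\sum_p\varphi(\theta-\ell_+-e'^p)\ge\sum_p\varphi(\theta-e'^p)-8PD .$$
The vectors $a$ and $e'$ differ in at most two entries.

- Sending the largest entry changes the sum by $\varphi(\theta)-\varphi(0)\ge\theta^2-8z$.
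- Sending the most negative entry changes it by at least $\theta^2-(5\theta/4)^2=-\frac9{16}\theta^2$.

Adding the increase $9z$ of the last term, $Q$ grows by at least $\frac7{16}\theta^2+z-8PD$. ∎

### A.1 The Main Result

**Proof of Theorem 1.** Let $d_t=-\alpha\nabla f(v_t)$. Let $y_t$ and $u_t$ be the vectors whose coordinates are the quantities $y$ and $u(e)$ of step $t$. Write $\mathcal K_t,D_t,\Theta_t,Q_t,Z_t$ for the sums over coordinates of $\mathcal K(e)$, $D$, $\theta(a)^2$, $Q(e,z)$ and $z$, respectively.

As $\alpha F/P=1/L$, the model satisfies
$$v_{t+1}=w_{t+1}+y_t/P,\qquad\text{where }\ w_{t+1}:=v_t-\nabla f(v_t)/L .$$
Put $w_0=v_0$, $y_{-1}=0$ and $D_{-1}=0$.

*Step 1: the energy decreases.* Smoothness and convexity give
$$f(w_{t+1})\le f(v_t)-\frac{\|\nabla f(v_t)\|^2}{2L}\le f(w_t)+\frac{\langle\nabla f(v_t),y_{t-1}\rangle}{P}-\frac{\|\nabla f(v_t)\|^2}{2L}.$$
Multiplying by $\alpha P$, we obtain
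$$\alpha P\big(f(w_{t+1})-f(w_t)\big)\le-\langle d_t,y_{t-1}\rangle-\tfrac F2\|d_t\|^2 .$$
Parts 1 and 2 of Lemma 1 give
$$\mathcal K_{t+1}\le\mathcal K_t+\langle u_t,d_t\rangle+\|d_t\|^2-D_t,\qquad\langle u_t-y_{t-1},d_t\rangle\le\tfrac12D_{t-1}+64\|d_t\|^2 .$$
Define $E_t=\alpha P(f(w_t)-f^*)+\mathcal K_t+\frac12D_{t-1}\ge0$. Adding the last three inequalities, with $F=131$, yields
$$E_{t+1}\le E_t-\tfrac12\big(D_t+\|d_t\|^2\big). \tag{7}$$

*Step 2: progress towards $x^*$.* Let $V_t=\|x_t-x^*\|^2-\|\bar e_t\|^2$. Put $r_t=\bar e_t+d_t=x_{t+1}-v_t$ and $q_t=v_{t+1}-v_t$, so that $\bar e_{t+1}=r_t-q_t$. Expanding the squares gives
$$V_{t+1}-V_t=2\langle d_t,v_t-x^*\rangle+2\langle r_t,q_t\rangle-\|q_t\|^2 .$$
In each coordinate, $|r|\le\theta(a)+|d|$ and $|q|\le F(\theta(a)+|d|)/P$. With $\Delta_t=f(v_t)-f^*$, convexity therefore gives
$$V_{t+1}-V_t\le-2\alpha\Delta_t+\frac{4F}{P}\big(\Theta_t+\|d_t\|^2\big). \tag{8}$$

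*Step 3: the potential.* Set $A=16F+4$, $B=2(448A+5)$ and
$$\Psi_t=V_t-\frac APQ_t+BE_t .$$
Combining (7), (8) and Part 3 of Lemma 1, we get
$$\Psi_t-\Psi_{t+1}\ge2\alpha\Delta_t+\frac{\Theta_t+Z_t}{P}+\|d_t\|^2. \tag{9}$$
We have $\|\bar e_t\|^2\le2\mathcal K_t$ and $-9PZ_t\le Q_t\le8P\mathcal K_t$. As $B\ge8A+4$,
$$\Psi_t\ge\|x_t-x^*\|^2+\|\bar e_t\|^2\ge\tfrac12\|v_t-x^*\|^2 .$$
In the other direction, $\Psi_{t+1}\le\|x_{t+1}-x^*\|^2+9AZ_{t+1}+BE_{t+1}$. The three terms are controlled by
$$\|x_{t+1}-x^*\|^2\le\frac{4\Delta_t}{\mu}+4\big(\Theta_t+\|d_t\|^2\big),\qquad Z_{t+1}\le Z_t+\Theta_t,\qquad E_{t+1}\le\alpha P\Delta_t+\Theta_t .$$
Comparing with (9), there is an absolute constant $C'$ such that
$$\Psi_{t+1}\le C'\Big(\frac1{\alpha\mu}+P\Big)(\Psi_t-\Psi_{t+1}).$$
Finally, $1/(\alpha\mu)=F\kappa/P$, $E_0\le P^2R^2/(2F)$ and $Z_0=P^2R^2$. Thus $\Psi_0=O(P^2R^2)$, and the convergence bound follows.

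*Step 4: communication.* By (7), $\sum_tD_t\le2E_0$. By (6), $Z_T\le Z_0+64E_0\le2Z_0$.

Suppose that coordinate $i$ has $k_i$ cancellations in the first $T$ steps. Each one at least doubles $z$, so $z_{T,i}\ge2^{k_i}(1-1/P)^Tz_{0,i}$. Hence
$$k_i\le\log_2(z_{T,i}/z_{0,i})+2T/P .$$
Concavity of the logarithm gives $\sum_ik_i\le n+2nT/P$. A cancellation sends at most $P$ entries, and any other step sends at most $F+2$ per coordinate. The total is at most $135nT+nP$. ∎

**Proof of Corollary 1.** Let $P'=\min\{P,\lceil\sqrt\kappa\rceil\}$. If $P'>131$, let $P'$ nodes follow the extremes rule while the others send nothing. With $\alpha=P/(131L)$, this is the process of Theorem 1 for $P'$ nodes.

If $P'\le131$, let one node send everything and take $\alpha=P/L$. This is gradient descent with step $1/L$, and in this case $\kappa\le131(\kappa/P+\sqrt\kappa)$. ∎

### A.2 The Lower Bound

**Proof of Theorem 2.** It suffices to give one instance for each of the two terms. For the first, take $f(v)=\lambda v^2/2$ on the line, with $v_0=1$.

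Suppose that $\alpha\ge2P/L$. The interval $[L/2,L]$ contains a multiple $\lambda$ of $2P/α$, and for this choice $\alpha\lambda/P$ is an even integer. By induction, every $e^p_t/P$ is an even integer and every $v_t$ is an odd integer, whatever the masks. So $|v_t|\ge1$ for all $t$.

Suppose instead that $\alpha<2P/L$, and take $\lambda=\mu$. The total sent by each node is a prefix sum of its updates. Therefore $|v_t-v_0|\le\alpha\mu\sum_{s<t}|v_s|$, and induction gives
$$|v_t-v_0|\le\big((1+\alpha\mu)^t-1\big)|v_0|. \tag{10}$$
This is less than $1/2$ for $t\le\kappa/(5P)$.

For the second term we use Nesterov's quadratic on $\ell_2$ [12, Section 2.1.4]. Its Hessian is tridiagonal with spectrum in $[\mu,L]$. Its gradient at $0$ is supported on the first coordinate, and its minimizer is $(\rho^i)_{i\ge1}$ with $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Start from $v_0=0$. Masks never enlarge a support, so $v_t$ and all $e^p_t$ are supported on the first $t$ coordinates. Hence $\|v_t-x^*\|\ge\rho^t\|x^*\|$, and halving the distance takes $\Omega(\sqrt\kappa)$ steps. Restricting to sufficiently many coordinates changes the minimizer arbitrarily little, which gives a finite-dimensional instance. ∎

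## B Analysis for Random Selection

We first record two inequalities. The first is that, for all $y$ and $z$,
$$\mathbf E f\big(y+(S-\delta I)z\big)\le f(y)+2\delta L_1\|z\|^2. \tag{11}$$
To prove it, consider one group. Let $i,j$ be independent uniform coordinates of that group, and let $z^{(i)}$ keep only coordinate $i$ of $z$. Jensen's inequality, convexity and Definition 1 give
$$\mathbf Ef(y+z^{(i)}-\mathbf Ez^{(j)})\le\tfrac12\mathbf Ef(y+2z^{(i)})+\tfrac12\mathbf Ef(y-2z^{(j)})\le f(y)+2L_1\mathbf Ez_i^2 .$$
Applying this to the independent groups one at a time proves (11).

For the second, let $\mathcal B(v,y)=f(v)-f(y)-\langle\nabla f(y),v-y\rangle$ and $r=\nabla f(v)-\nabla f(y)$. Let $S'$ be any mask with $K$ ones. Then
$$0\le\mathcal B(v-S'r/L_K,\,y)\le\mathcal B(v,y)-\|S'r\|^2/(2L_K).$$
This inequality, and its average over a random $S'$, give
$$\|S'r\|^2\le2L_K\mathcal B(v,y),\qquad\delta\|r\|^2\le2L_K\mathcal B(v,y). \tag{12}$$

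**Proof of Lemma 2.** Drop the index $t$, and use primes for step $t+1$. Put
$$\eta=\gamma\alpha,\qquad G=\nabla f(v),\qquad\xi=\gamma(S-\delta I)b,\qquad\bar v=v-\xi .$$
The point $\bar v$ does not depend on $S$, and $\beta\alpha=\eta\delta/2$.

Since $v-(1-\beta)w-\beta x^*=\beta(x-x^*)+\beta b+\xi$, convexity gives
$$f(v)\le(1-\beta)f(w)+\beta f^*+\beta\langle G,x-x^*+b\rangle+\langle G,\xi\rangle .$$
From (2) we also have
$$\begin{aligned}f(w')&\le f(v)-\eta\langle G,Sg\rangle+\tfrac12\eta^2L_K\|Sg\|^2,\\ \|x'-x^*\|^2&=\|x-x^*\|^2-2\alpha\langle g,x-x^*\rangle+\alpha^2\|g\|^2,\\ \|b'\|^2&\le\|b\|^2-2\alpha\langle g,b\rangle+\alpha^2\|g\|^2-\tfrac12\|Sb\|^2+\alpha^2\|Sg\|^2 .\end{aligned}$$
The last line uses $\|S(b-\alpha g)\|^2\ge\frac12\|Sb\|^2-\alpha^2\|Sg\|^2$.

Add these with the weights in $\Phi$ and take expectations. The inner products with $x-x^*+b$ cancel. By (1), the noise contributes at most $\sigma^2$ to $\mathbf E\|g\|^2$ and at most $\delta\sigma^2$ to $\mathbf E\|Sg\|^2$. Using $\eta L_K\le\frac16$ and $\delta\le\frac12$, we get
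$$\begin{aligned}\mathbf E\Phi'-\Phi\le{}&-\beta(f(w)-f^*)-\frac{\beta\delta}{4\alpha}\|b\|^2+2\beta\alpha\sigma^2\\&+\mathbf E\langle G,\xi\rangle+\frac{\eta\delta}{2}\mathbf E\|G\|^2-\frac{19\eta}{24}\mathbf E\|SG\|^2 .\end{aligned}\tag{13}$$

It remains to bound the second line, in which $G$ depends on $S$. By convexity, Jensen's inequality and (11),
$$\mathbf E\langle G,\xi\rangle\le\mathbf E\big[f(\bar v+2\xi)-f(\bar v+\xi)\big]\le\mathbf Ef(\bar v+2\xi)-f(\bar v)\le16\beta\gamma L_1\|b\|^2 .$$
Inequality (11) also gives $\bar{\mathcal B}:=\mathbf E\,\mathcal B(v,\bar v)\le4\beta\gamma L_1\|b\|^2$.

Let $\bar G=\nabla f(\bar v)$ and $r=G-\bar G$. We have $\delta\|\bar G\|^2=\mathbf E\|S\bar G\|^2$. Apply $\|y+z\|^2\le\frac54\|y\|^2+5\|z\|^2$ twice, and then (12):
$$\delta\,\mathbf E\|G\|^2\le\tfrac{25}{16}\mathbf E\|SG\|^2+\tfrac{25}{4}\mathbf E\|Sr\|^2+5\delta\,\mathbf E\|r\|^2\le\tfrac{25}{16}\mathbf E\|SG\|^2+\tfrac{45}{2}L_K\bar{\mathcal B}.$$
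As $\frac{25}{32}<\frac{19}{24}$ and $\eta L_K\le\frac16$, the last two terms of (13) sum to at most $2\bar{\mathcal B}$.

The second line of (13) is thus at most $24\beta\gamma L_1\|b\|^2$. Since $\gamma\alpha\le\delta/(192L_1)$, this is at most $\frac{\beta\delta}{8\alpha}\|b\|^2$. ∎

**Proof of Theorem 3.** Summing Lemma 2 over $t<T$ and dividing by $\beta T$ gives (3).

For (4), we have $\beta=\delta/2$ and $x_t=w_t+b_t$. Also $\alpha\mu\le\delta$, because $\mu\le L_1$. Strong convexity gives
$$\Phi_t\le\frac{2\delta}{\alpha\mu}\big(f(w_t)-f^*\big)+\frac{3\delta}{4\alpha}\|b_t\|^2 .$$
The decrease in Lemma 2 is therefore at least $\alpha\mu\Phi_t/12$. Finally, $v_t=x_t-(I-S_t)b_t$, so $\|v_t-x^*\|^2\le8\alpha\Phi_t/\delta$. ∎

**Proof of Corollary 2.** Take $\gamma=\sqrt{\eta^*\mu/\delta}\le1$. Suppose that a stage starts with empty buffers at a point of expected error at most $\Delta$. Its expected squared distance to $x^*$ is then at most $2\Delta/\mu$. Run it with
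$$\alpha=\min\Big\{\frac{\eta^*}{\gamma},\frac{\Delta}{8\sigma^2}\Big\},\qquad T=\Big\lceil\frac8\beta+\frac8{\alpha\mu}\Big\rceil .$$
By (3), the average of the $w_t$ has expected error at most $\Delta/8+\Delta/8+\Delta/4=\Delta/2$. All nodes know this average, and the next stage starts there.

The stage has length $O\big((\eta^*\mu\delta)^{-1/2}+\sigma^2/(\mu\Delta)\big)$. Summing over $\Delta=\Delta_0,\Delta_0/2,\dots$ down to $\epsilon$ proves the claim. ∎

## C Analysis for the Quadratic Case

**Proof of Theorem 4.** Let $\xi_t=(M_t-\delta I)a_t$. These are martingale differences with conditional covariance $\delta(1-\delta)\operatorname{diag}(a_{t,i}^2)$. The algorithm reads
$$v_{t+1}=v_t+\delta a_t+\xi_t,\qquad a_{t+1}=(1-\delta)a_t-\xi_t-\alpha Hv_{t+1}.$$
On an eigenvector of $\alpha H$ with eigenvalue $h>0$, the mean recursion has characteristic polynomial $z^2-\tau z+1-\delta$, where $\tau=2-\delta-\delta h$. Its roots lie inside the unit disc exactly when $\delta h<4-2\delta$. Stability implies that the mean converges, so this condition is necessary. Assume it from now on.

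The response $r_k(h)$ of $a_{t+k}$ to $\xi_t$ has generating function
$$\sum_{k\ge1}r_k(h)z^{-k}=-\frac{(1+h)z-1}{z^2-\tau z+1-\delta}.$$
The variance formula for a second-order recursion gives
$$\sum_kr_k(h)^2=\frac{\big((1+h)^2+1\big)(2-\delta)-2(1+h)\tau}{\delta\big((2-\delta)^2-\tau^2\big)}=\frac{(2+\delta)h+2\delta}{\delta^2(4-2\delta-\delta h)}.$$
Consequently $\delta(1-\delta)\sum_kr_k(h)^2=1+\psi(h)/\delta$.

Define the symmetric, entrywise non-negative matrix
$$W_{ij}=\delta(1-\delta)\sum_k\big(r_k(\alpha H)_{ij}\big)^2 .$$
Its $i$-th row sums to $1+\psi(\alpha H)_{ii}/\delta$.

Let $U_i=\sum_t\mathbf Ea_{t,i}^2$ and $Y_i=\sum_t(\mathbf Ea_{t,i})^2<\infty$. Orthogonality of the martingale differences gives $U=Y+WU$. The sums truncated at time $T$ satisfy $U^{(T)}\le Y+WU^{(T)}$.

If the spectral radius $\varrho(W)$ is less than $1$, then $U^{(T)}\le(I-W)^{-1}Y$ for all $T$. The noise then has finite total energy. It drives a stable linear system, so the algorithm is stable.

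Conversely, suppose that the algorithm is stable. Start from $v_0=0$ and $e_0=\mathbf 1$, so that $Y$ has positive entries. Then $U$ is finite and positive, and $WU<U$ entrywise. Hence $\varrho(W)<1$.

The spectral radius of a symmetric non-negative matrix lies between its average row sum and its largest row sum. This proves both statements. ∎

To deduce (5), note that $\psi$ is convex and increasing on its range of use. By Jensen's inequality, $\operatorname{tr}\psi(\alpha H)<0$ forces $\alpha\operatorname{tr}H/n<2\delta/(2-\delta)$. In the other direction, $\psi(h)\le h-\delta/2$ whenever $\delta h\le1$.

**Proof of Theorem 5.** The claim for $\alpha<2.5/(mL)$ follows from (10), applied to each coordinate. For larger $\alpha$ we construct orbits that are constant on each block.

*Case 1: $2.5/(mL)\le\alpha\le2/(m\mu)$.* Let $\chi(\tau)=1$ if $\tau\bmod2m\in\{0,\dots,m-1\}$, and $\chi(\tau)=-1$ otherwise. Let $v_t$ equal $\chi(t-j)$ on block $j$. Summing the cosines shows that the gradient on block $j$ is $\Gamma(t-j)$, where
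$$\Gamma(\tau)=\mu\chi(\tau)+\frac{2c}{m}\cdot\frac{\sin\big(\pi(\tau+\frac12)/m\big)}{\sin\big(\pi/(2m)\big)}.$$
This has the same sign as $\chi(\tau)$, and
$$\sum_{\tau=0}^{m-1}\Gamma(\tau)=m\mu+\frac{2c}{m\sin^2\big(\pi/(2m)\big)}.$$
As $c$ runs from $0$ to $L-\mu$, the right side runs from $m\mu$ to at least $8mL/\pi^2>0.8\,mL$. We can therefore choose $c$ to make it equal to $2/\alpha$.

Initialize each buffer to $-\alpha$ times the sum of the gradients since its block last changed sign. In every step, exactly one block has then collected $m$ gradients. Its entries have magnitude $2$, and all other entries are strictly smaller. TopK sends that block, which flips its sign as prescribed. The orbit is periodic, with $\|v_t\|^2=n$.

*Case 2: $\alpha>2/(m\mu)$.* Take $c=0$, $h=\alpha\mu$, $k=\lceil2/h\rceil\le m$ and $\rho=(hk-1)^{1/k}\ge1$. We use $k$ blocks and set the others to zero.

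For $j=1,\dots,k$, give one block magnitude $\rho^{-j}$, and let its buffer hold $j-1$ copies of its update. After the next gradient is added, its buffer has magnitude $hj\rho^{-j}$. If $k\ge2$, then $h(k-1)<2$, so
$$\rho^k<1+\frac2{k-1}\le\Big(\frac{k}{k-1}\Big)^k .$$
Thus $j\rho^{-j}$ is strictly increasing for $j\le k$, and TopK sends the block with $j=k$. The same is trivially true if $k=1$.

The magnitude of that block becomes $(hk-1)\rho^{-k}=1$. Up to signs and relabeling, the new state is $\rho$ times the old one. Since $\rho\ge1$, the iterates do not converge. ∎
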